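\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ltwo}{$\mathcal{L}_2$}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}

\title{\bf A Short Proof of \ltwo~Performance for Observers of\\
Incrementally Quadratic Systems with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Corless and Chakrabarty on observers for systems whose
nonlinearities satisfy an incremental quadratic constraint. It asserts that, when a
certain matrix inequality holds and the unknown input is square integrable, the
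estimation error obeys both an \ltwo~bound and a pointwise bound with an exponentially
decaying transient. We give a short proof, valid along every trajectory of the plant and
observer, which uses no auxiliary lemma and only one integration. The two bounds are the
endpoint cases of one discounted energy estimate. The printed statement has two
misprints, one in the matrix inequality and one in the constants of the pointwise bound.
We prove the corrected statement, with the constants obtained in the original proof, and
show by examples why the corrections are needed.
\end{abstract}

\section{Introduction}

An observer often has to work in the presence of inputs that are neither measured nor
small. If a dynamic model of these inputs is available, its state can be estimated
together with that of the plant. Corless and Chakrabarty~\cite{CC} follow this approach
for nonlinearities described by incremental multiplier matrices, building on the
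observers of~\cite{AC} and on their extension to bounded disturbances in~\cite{CCBZR}.
Their main result, \cite[Theorem~1]{CC}, obtains observer gains from a matrix inequality
and certifies two bounds on the estimation error when the signal driving the input model
is \ltwo.

The only proof of this theorem known to us is the original one, which has three stages.
A Lyapunov lemma for general nonlinear systems derives the two bounds by two separate
arguments. A second lemma applies it to an auxiliary linear system with a quadratically
constrained input. The observer error is then identified with that system through six
matrix substitutions. Related results use similar steps. Xu, A\c{c}\i kme\c{s}e and
Corless~\cite[Proposition~2]{XAC} derive a dissipation inequality and appeal to the
Lyapunov theorem for input-to-state stability. Sharma and Tomar~\cite{ST} integrate a
dissipation inequality to get an \ltwo~bound for filters of descriptor systems.

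In this paper, we replace the three stages by one calculation. The matrix inequality is
evaluated on the difference between the observer and plant signals, and the result is
integrated once against an exponential weight whose rate is left free. Rate zero gives
the \ltwo~bound, and the largest admissible rate gives the pointwise bound. As
in~\cite{CC}, the result concerns trajectories of the plant and observer and does not
assert their existence. Two misprints in the statement of~\cite{CC} have to be corrected
first; see Remarks~\ref{rem:gamma} and~\ref{rem:const}.

The ingredients are classical, and what is gained is a shorter argument rather than a new
stability principle. The storage function $e^\top\cP e$ is the one used in~\cite{CC}.
Dissipation inequalities are due to Willems~\cite{W}, and discarding a nonnegative
multiplier term is the elementary direction of the S-procedure~\cite{BEFB}. Exponentially
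weighted dissipation inequalities were studied by Chellaboina and Haddad~\cite{CH}; see
also~\cite{BLR} for decay rates under quadratic constraints and~\cite{SM} for discounted
estimates of observer errors. Our proof does not rely on any result from these works.

\section{Problem statement}

\subsection{Systems under consideration}

We work with the augmented plant
\begin{subequations}\label{eq:plant}
\begin{align}
\dot\xi&=\cA\xi+\cB_f f(t,y,q)+g_\xi(t,y)+\cB v,\\
q&=\cC_q\xi+\cD_{qf}f(t,y,q)+g_q(t,y)+\cD_q v,\\
y&=\cC\xi+\cD_f f(t,y,q)+g_y(t,y)+\cD v.
\end{align}
\end{subequations}
It has state $\xi$, measurement $y$ and unknown input $v$. The functions
$f,g_\xi,g_q,g_y$ are known. In~\cite{CC}, $\xi$ stacks the state of a physical plant and
that of an exogenous input model, which gives the matrices a block structure. We do not
need this structure, so the matrices in~\eqref{eq:plant} are arbitrary constant real
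matrices of compatible sizes.

Throughout, $\|\cdot\|$ is the Euclidean norm and
$\|s(\cdot)\|_2^2=\int_{t_0}^\infty\|s(t)\|^2\,dt$. A measurable signal is \ltwo~when
this integral is finite.

\begin{definition}[\cite{AC,CC}]
A symmetric matrix $M$ is an {\sf incremental multiplier matrix} for $f$ when
\begin{equation}\label{eq:iqc}
\begin{bmatrix}\hat q-q\\ f(t,y,\hat q)-f(t,y,q)\end{bmatrix}^{\!\top}M
\begin{bmatrix}\hat q-q\\ f(t,y,\hat q)-f(t,y,q)\end{bmatrix}\ge0
\qquad\text{for all }t,y,q,\hat q.
\end{equation}
\end{definition}

\subsection{Performance requirement}

Given an estimate $\hat\xi$ of $\xi$ and a matrix $H$, set
\[
e=\hat\xi-\xi,\qquad e_0=e(t_0),\qquad z=He .
\]

\begin{definition}[\cite{CC}]\label{def:perf}
The error dynamics are {\sf \ltwo-stable with performance level $\gamma$} when the
following hold, uniformly in $t_0$.
\begin{enumerate}[(P1)]
\item For $v\equiv0$, the origin $e=0$ is globally exponentially stable.
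\item For \ltwo~inputs, $\sup_{t\ge t_0}\|e(t)\|$ has a bound depending only on $e_0$ and
$\|v(\cdot)\|_2$.
\item For \ltwo~inputs, $\|z(\cdot)\|_2$ has a bound depending only on $e_0$ and
$\|v(\cdot)\|_2$, and this bound is at most $\gamma\|v(\cdot)\|_2$ when $e_0=0$.
\end{enumerate}
\end{definition}

\section{Observers and their performance}

The observer of~\cite{CC} is
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat\xi}&=\cA\hat\xi+\cB_f f(t,y,\hat q)+g_\xi(t,y)+L_1(\hat y-y),\\
\hat q&=\cC_q\hat\xi+\cD_{qf}f(t,y,\hat q)+g_q(t,y)+L_2(\hat y-y),\\
\hat y&=\cC\hat\xi+\cD_f f(t,y,\hat q)+g_y(t,y).
\end{align}
\end{subequations}
By a {\sf trajectory} we mean signals on $[t_0,\infty)$ that satisfy~\eqref{eq:plant}
and~\eqref{eq:obs} almost everywhere, with $\xi$ and $\hat\xi$ locally absolutely
continuous. Trajectories need not be unique.

\begin{theorem}[Corrected form of {\cite[Theorem~1]{CC}}]\label{thm:main}
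Let $M$ be an incremental multiplier matrix for $f$. Assume that matrices
$\cP=\cP^\top\succ0$, $\cY$, $L_2$ and scalars $\alpha>0$, $\mu_1>0$, $\mu_2\ge0$ satisfy
\begin{equation}\label{eq:lmi}
\Xi+\Gamma^\top M\Gamma\preceq0,
\end{equation}
where, with $\star$ denoting blocks fixed by symmetry,
\begin{align*}
\Xi&=\begin{bmatrix}
\Phi_\alpha+\mu_1H^\top H&\cP\cB_f+\cY\cD_f&-\cP\cB-\cY\cD\\
\star&0&0\\
\star&\star&-\mu_2I\end{bmatrix},\\
\Phi_\alpha&=\cP\cA+\cA^\top\cP+\cY\cC+\cC^\top\cY^\top+2\alpha\cP,\\
\Gamma&=\begin{bmatrix}
\cC_q+L_2\cC&\cD_{qf}+L_2\cD_f&-\cD_q-L_2\cD\\
0&I&0\end{bmatrix}.
\end{align*}
Put $L_1=\cP^{-1}\cY$, and let $\beta_1$ and $\beta_2$ be the smallest and largest
eigenvalues of $\cP$. Then, for every $t_0\in\mathbb R$, every trajectory with an
\ltwo~input $v$ satisfies
\begin{align}
\|z(\cdot)\|_2&\le\sqrt{\beta_2/\mu_1}\,\|e_0\|+\sqrt{\mu_2/\mu_1}\,\|v(\cdot)\|_2,
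\label{eq:zbound}\\
\|e(t)\|&\le\exp\bigl(-\alpha(t-t_0)\bigr)\sqrt{\beta_2/\beta_1}\,\|e_0\|
+\sqrt{\mu_2/\beta_1}\,\|v(\cdot)\|_2\qquad(t\ge t_0).\label{eq:ebound}
\end{align}
In particular, the error dynamics are \ltwo-stable with performance level
$\gamma=\sqrt{\mu_2/\mu_1}$.
\end{theorem}

Section~\ref{sec:proof} contains the proof. The next two remarks account for the
differences from the printed statement; equation numbers of~\cite{CC} refer to the arXiv
version.

\begin{remark}[The matrix $\Gamma$]\label{rem:gamma}
The statement in~\cite{CC} has $\cD_{qf}$ in place of $\cD_{qf}+L_2\cD_f$ in $\Gamma$.
The missing term does appear in the list of substitutions that ends the proof
in~\cite[Section~5.1]{CC}, so~\eqref{eq:lmi} is the inequality which that proof uses. The
two versions coincide when $L_2\cD_f=0$. Without this condition the printed version is
false, as shown in Section~\ref{sec:ex}.
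\end{remark}

\begin{remark}[The constants]\label{rem:const}
Inequality~\eqref{eq:ebound} is the bound derived in~\cite[(51)]{CC}. In the statement of
the theorem, \cite[(17)]{CC}, its two ratios are inverted and read $\beta_1/\beta_2$ and
$\beta_1/\mu_2$. With $\beta_1,\beta_2$ the extreme eigenvalues of $\cP$, as
in~\cite[Lemma~7]{CC}, that form is false; see Section~\ref{sec:ex}. One could instead
read $\beta_1,\beta_2$ there as unspecified positive constants, with $\mu_2>0$ so that
the ratios are defined. The printed bounds then follow from \eqref{eq:zbound}
and~\eqref{eq:ebound} on keeping $\beta_2$ and replacing $\beta_1$ by
$\max\{\beta_2^2,\mu_2^2\}/\beta_1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Along the given trajectory, let
\[
V=e^\top\cP e,\qquad \Delta f=f(t,y,\hat q)-f(t,y,q),\qquad
\eta=\begin{bmatrix}e^\top&\Delta f^\top&v^\top\end{bmatrix}^\top .
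\]
Subtract~\eqref{eq:plant} from~\eqref{eq:obs}. Since
$\hat y-y=\cC e+\cD_f\Delta f-\cD v$ and $\cP L_1=\cY$, we get
\begin{align*}
\cP\dot e&=(\cP\cA+\cY\cC)e+(\cP\cB_f+\cY\cD_f)\Delta f-(\cP\cB+\cY\cD)v,\\
\hat q-q&=(\cC_q+L_2\cC)e+(\cD_{qf}+L_2\cD_f)\Delta f-(\cD_q+L_2\cD)v .
\end{align*}
The first line, multiplied by $2e^\top$, gives the equality below. The second says that
$\Gamma\eta$ is the vector in~\eqref{eq:iqc}. Hence, by~\eqref{eq:lmi}
and~\eqref{eq:iqc}, almost everywhere
\begin{equation}\label{eq:diss}
\dot V+2\alpha V+\mu_1\|z\|^2-\mu_2\|v\|^2
=\eta^\top\Xi\eta\le-(\Gamma\eta)^\top M(\Gamma\eta)\le0 .
\end{equation}

Fix $t\ge t_0$ and $\lambda\in[0,\alpha]$, and put
$\rho(\tau)=\exp(-2\lambda(t-\tau))\le1$ for $\tau\in[t_0,t]$. The function $\rho V$ is
absolutely continuous, and~\eqref{eq:diss} bounds its derivative
$\rho(\dot V+2\lambda V)$ by $\mu_2\|v\|^2-\mu_1\rho\|z\|^2$. Integrating, and using
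$\beta_1\|e\|^2\le V\le\beta_2\|e\|^2$, we obtain
\begin{equation}\label{eq:master}
\beta_1\|e(t)\|^2+\mu_1\int_{t_0}^t\rho\,\|z\|^2\,d\tau
\le\beta_2\exp\bigl(-2\lambda(t-t_0)\bigr)\|e_0\|^2+\mu_2\|v(\cdot)\|_2^2 .
\end{equation}
For~\eqref{eq:zbound}, take $\lambda=0$, drop the first term and let $t\to\infty$.
For~\eqref{eq:ebound}, take $\lambda=\alpha$ and drop the integral. In both cases finish
with $\sqrt{a+b}\le\sqrt a+\sqrt b$. Properties (P1) and (P2) are contained
in~\eqref{eq:ebound}, and (P3) in~\eqref{eq:zbound}.\qed

\begin{remark}
Estimate~\eqref{eq:master} uses the plant and observer equations only on $[t_0,t]$. It
therefore also holds for solutions defined on a bounded interval, and shows that the
error cannot escape in finite time. No regularity of $f$ is used, because $\Delta f$ is
eliminated in~\eqref{eq:diss} before anything is integrated.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

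The two examples below justify the corrections and play no part in the proof. In both,
the input model has no state and the unknown input does not act on the plant, so that
$\cB$, $\cD$ and $\cD_q$ vanish.

\paragraph{The term $L_2\cD_f$.}
Take the scalar plant
\[
\dot\xi=-2\xi+f(q),\qquad q=\xi,\qquad y=f(q),\qquad f(q)=q .
\]
Thus $\cA=-2$, $\cB_f=\cC_q=\cD_f=1$ and $\cC=\cD_{qf}=0$, and
$M=\operatorname{diag}(1,-1)$ is an incremental multiplier matrix. Choose
\[
\cP=H=\mu_1=\mu_2=1,\qquad \cY=0,\qquad \alpha=\tfrac12,\qquad L_2=\tfrac23 .
\]
If $L_2\cD_f$ is omitted from $\Gamma$, the left side of~\eqref{eq:lmi} is
\[
\begin{bmatrix}-1&1&0\\1&-1&0\\0&0&-1\end{bmatrix}\preceq0,
\]
so the printed hypothesis holds. The observer equation
$\hat q=\hat\xi+\frac23(\hat q-y)$ has the unique solution $\hat q=3\hat\xi-2y$, and so
$\dot{\hat\xi}=\hat\xi-2y$. Since $y=\xi$ and $\dot\xi=-\xi$, the error obeys
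$\dot e=e$. It grows exponentially for every $e_0\ne0$, even when $v\equiv0$.

\paragraph{The inverted ratios.}
Take $\dot\xi=-\xi$ in $\mathbb R^2$, with all other plant data zero, and choose
$\cP=\operatorname{diag}(1,4)$, $\alpha=\mu_1=\mu_2=1$, and $H$, $M$, $\cY$, $L_2$ all
zero. Then $\Phi_\alpha=0$ and~\eqref{eq:lmi} holds with either version of $\Gamma$. With
$\beta_1=1$, $\beta_2=4$, $v\equiv0$ and $t=t_0$, the printed pointwise bound reads
$\|e_0\|\le\frac12\|e_0\|$, which fails for $e_0\neq0$.

\section{Conclusions}

Once two misprints are corrected, the \ltwo~observer theorem of Corless and Chakrabarty
follows from evaluating its matrix inequality along a trajectory and integrating once.
The output bound and the pointwise bound are the cases $\lambda=0$ and $\lambda=\alpha$
of the single estimate~\eqref{eq:master}, and their constants are those of the original
proof.

\begin{thebibliography}{10}

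\bibitem{CC}
M.~Corless and A.~Chakrabarty, ``\ltwo~observers for a class of nonlinear systems with
unknown inputs,'' arXiv:1902.08288, 2019. Full version of a paper presented at the
European Control Conference, 2019.

\bibitem{AC}
B.~A\c{c}\i kme\c{s}e and M.~Corless, ``Observers for systems with nonlinearities
satisfying incremental quadratic constraints,'' \emph{Automatica}, vol.~47,
pp.~1339--1348, 2011.

\bibitem{CCBZR}
A.~Chakrabarty, M.~J. Corless, G.~T. Buzzard, S.~H. \.Zak, and A.~E. Rundell, ``State and
unknown input observers for nonlinear systems with bounded exogenous inputs,''
\emph{IEEE Trans. Automat. Control}, vol.~62, pp.~5497--5510, 2017.

\bibitem{XAC}
X.~Xu, B.~A\c{c}\i kme\c{s}e, and M.~J. Corless, ``Observer-based controllers for
incrementally quadratic nonlinear systems with disturbances,'' arXiv:1802.08813, 2018.

\bibitem{ST}
R.~Sharma and N.~K. Tomar, ``Functional $\mathcal H_\infty$ filtering for descriptor
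systems with incrementally quadratic nonlinearities under disturbances,''
arXiv:2607.25000, 2026.

\bibitem{W}
J.~C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational
Mech. Anal.}, vol.~45, pp.~321--393, 1972.

\bibitem{BEFB}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in
System and Control Theory}. Philadelphia: SIAM, 1994.

\bibitem{CH}
V.~Chellaboina and W.~M. Haddad, ``Exponentially dissipative nonlinear dynamical systems:
a nonlinear extension of strict positive realness,'' \emph{Math. Probl. Eng.}, vol.~2003,
no.~1, pp.~25--45, 2003.

\bibitem{BLR}
R.~Boczar, L.~Lessard, and B.~Recht, ``Exponential convergence bounds using integral
quadratic constraints,'' arXiv:1503.07222, 2015.

\bibitem{SM}
J.~D. Schiller and M.~A. M\"uller, ``On an integral variant of incremental
input/output-to-state stability and its use as a notion of nonlinear detectability,''
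arXiv:2305.05442, 2023.

\end{thebibliography}
\end{document}
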